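# Exact rates for imputed local $M$-smoothers when the response probability is rough

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise regression in dimension $d$ with responses missing at random. The errors are symmetric with known constant scale, the covariate density is Lipschitz, the regression function has Hölder order $s\in(1,2]$, and the response probability is bounded below and has Hölder order $\alpha<s-1$. We consider imputed local $M$-smoothers with smooth monotone scores, even compactly supported kernels, and deterministic bandwidths of larger order than $(\log n/n)^{1/d}$.

If the final score $\psi$ satisfies $E\psi'(\varepsilon)\ne\psi'(0)$, as is typical of bounded scores, no choice of kernels, bandwidths or preliminary score improves on the worst-case rate $n^{-(1+\alpha)/(d+2+2\alpha)}$ of the complete-case smoother. If $\psi$ is linear near zero and the imputed cases receive the weight $E\psi'(\varepsilon)/\psi'(0)$, the supremum of the attainable exponents is strictly larger and equals
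$$\min\Big\{\frac{s}{2s+d},\ \frac{2s}{(s+1-\alpha)d},\ \frac{1+3\alpha}{d}\Big\}.$$
Both statements follow from matching upper and lower bounds for every admissible pair of bandwidths.

**Key words and phrases:** Design Bias, Imputation, Lower Bounds, Missing Data, Robust Smoothing.

## 1 Introduction

Consider independent observations from the model
$$y_i=m(x_i)+\varepsilon_i,\qquad x_i\in\mathbb R^d,\quad 1\le i\le n,\tag{1}$$
where $y_i$ is recorded only if $\delta_i=1$. The covariates have density $f$, and $p(u)=P(\delta_i=1\mid x_i=u)$.

Boente, González-Manteiga and Pérez-González (2009) proposed two robust estimators of $m$. The simplified local $M$-smoother (SLMS) uses the complete cases. The imputed local $M$-smoother (ILMS) fills in the missing responses with the SLMS and smooths again. They obtained normal limits for both, at rates no faster than $n^{-1/(d+2)}$, and recommended the ILMS on the basis of simulations.

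Related comparisons for local linear fits are due to Chu and Cheng (1995), González-Manteiga and Pérez-González (2004) and, in the robust case, Luo, Zhang and Xu (2014). In these works imputation affects at most the constants. For integrated squared error, Efromovich (2011) showed that a suitable complete-case estimator is optimal.

The aim of this paper is to find how much the ILMS can gain over the SLMS. A gain in rate is conceivable. Unlike a local linear fit (Fan, 1992), a local constant fit has a bias caused by irregularity of the design. The complete cases have design $pf$, which may be rough, whereas the completed sample has design $f$. Interpolating before smoothing removes this bias in the estimator of Gasser and Müller (1979).

The answer is governed by the quantity $p(u)E\psi'(\varepsilon)+(1-p(u))\psi'(0)$, which appears in the limiting variance of Boente et al. (2009, Proposition 4.2.1). Multiplied by $f$, it acts as the design density of the second stage. It inherits the roughness of $p$ unless $E\psi'(\varepsilon)=\psi'(0)$. This identity holds for least squares and typically fails for bounded scores.

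Under the assumptions of Section 3.1, we show that when it fails, imputation never improves the worst-case rate. For scores linear near zero, a single estimable weight on the imputed cases restores the identity and gains a power of $n$. We determine that power exactly. For instance, with one covariate, $s=2$ and no continuity assumed on $p$, the rate passes from $n^{-1/3}$ to $n^{-2/5}$.

One term in the exact rate may be of separate interest. With bandwidth $h$, each imputed value has bias of order $h^{1+\alpha}$. On averaging over the incomplete cases, the terms linear and quadratic in the oscillation of $p$ cancel to leading order. A cubic term of order $h^{1+3\alpha}$ survives for every kernel that we consider.

The closest results on averaged imputation bias concern nearest neighbor matching. Abadie and Imbens (2006) and Viel, Truquet and Yamane (2025) obtain the analogue of $h^2$ for densities that are at least Lipschitz, and Viel (2026) allows Hölder conditions. Holzmann and Meister (2024) avoid such conditions by changing to polynomial fits. For the kernel imputation estimator of a mean (Cheng, 1994), we show that when $f$ and $\nabla m$ are Lipschitz on a cube, the order $h^2$ already holds at $\alpha=1/3$, and can fail for every smaller $\alpha$.

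Section 2 defines the estimators. Sections 3 and 4 give the rates of the SLMS and the ILMS, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The Smoothers

### 2.1 Simplified Local $M$-Smoother

Given a score $\psi_1$, a kernel $K$ and a bandwidth $h=h_n$, the SLMS $\widehat m_{\rm S}(u)$ is the solution $t$ of
$$\sum_{j=1}^n K\Big(\frac{x_j-u}{h}\Big)\delta_j\,\psi_1(y_j-t)=0.\tag{2}$$
Throughout, the scale is a known constant absorbed in the scores. If the solutions of an estimating equation form an interval, we take its midpoint. If all weights vanish, we take $0$.

### 2.2 Imputed Local $M$-Smoother

Given also a score $\psi$, a kernel $L$, a bandwidth $\gamma=\gamma_n$ and a constant $\omega\ge0$, let $\widehat m_\omega(x)$ solve
$$\sum_{i=1}^n L\Big(\frac{x_i-x}{\gamma}\Big)\Big[\delta_i\,\psi(y_i-t)+\omega(1-\delta_i)\,\psi\big(\widehat m_{\rm S}(x_i)-t\big)\Big]=0.\tag{3}$$
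The ILMS of Boente et al. (2009) has $\omega=1$, while $\omega=0$ gives an SLMS. The *oracle version* of (3) uses $m(x_i)$ in place of $\widehat m_{\rm S}(x_i)$. We write
$$A=E\psi'(\varepsilon),\qquad \Delta=A-\omega\psi'(0).$$

## 3 Exact Rate of the SLMS

### 3.1 Assumptions

Fix a point $x$. The objects in **H1** to **H4** do not vary with $n$.

**H1.** The triples $(x_i,\delta_i,\varepsilon_i)$ are i.i.d. The error is independent of $(x_i,\delta_i)$, and its law $F_0$ is symmetric about $0$ and nondegenerate.

**H2.** The score $\psi$ is odd and nondecreasing, with bounded continuous derivatives of orders one to five. Moreover, $\psi'(0)>0$, $E\psi'(\varepsilon)>0$ and $E\exp(c|\psi(\varepsilon)|)<\infty$ for some $c>0$. The same holds for $\psi_1$.

**H3.** $K$ and $L$ are bounded even probability densities vanishing outside the unit ball $\mathbb B$, and $\int|L(u+z)-L(u)|\,du\le C|z|$ for all $z$.

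**H4.** $f$ is Lipschitz near $x$ and $f(x)>0$.

**H5.** The bandwidths are deterministic, $h,\gamma\to0$ and $n\min(h,\gamma)^d/\log n\to\infty$.

For bounded scores, such as Huber's with its corners smoothed, **H2** requires no moments of $F_0$. It also covers least squares with light-tailed errors. Bandwidths satisfying **H5** are called *admissible*.

Fix $1<s\le2$, $0\le\alpha<s-1$, $\Lambda>0$ and $0<p_0<1$. Let $\mathcal P$ be the class of measurable pairs $(m,p)$ such that, for all $u\neq v$,
$$|\nabla m(x)|\le\Lambda,\qquad |\nabla m(u)-\nabla m(v)|\le\Lambda|u-v|^{s-1},$$
$$p(x)=p_0,\qquad p_0/2\le p\le1,\qquad |p(u)-p(v)|\le\Lambda|u-v|^\alpha .$$
Since $F_0$, $f$ and $p(x)$ are fixed, our lower bounds also apply to smoothers tuned with knowledge of them.

An estimator $\widehat m(x)$ *attains* a positive sequence $r_n$ if
$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}P\big(|\widehat m(x)-m(x)|>tr_n\big)=0 .$$
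It has *exact rate* $R_n$ if it attains $r_n$ precisely when $R_n=O(r_n)$. For normal errors, no estimator attains a rate faster than $n^{-s/(2s+d)}$ (Stone, 1980).

### 3.2 The Rate

**Proposition 3.2.1.** *Under **H1** to **H5**, for any $\omega\ge0$ the oracle version of (3) has exact rate*
$$(n\gamma^d)^{-1/2}+\gamma^s+|\Delta|\gamma^{1+\alpha}.$$
*In particular, the best rate of the SLMS $\widehat m_0(x)$ is $n^{-(1+\alpha)/(d+2+2\alpha)}$.*

**Remark 3.2.1.** Suppose that $\psi$ is bounded, $\psi'\le\psi'(0)$ and $F_0$ has an everywhere positive density. Then $\Delta<0$ for $\omega=1$. So even error-free imputation leaves the rate of the SLMS unchanged.

## 4 Exact Rate of the ILMS

### 4.1 Arbitrary Bandwidths

The following is the main result.

**Proposition 4.1.1.** *Assume **H1** to **H5** and let $\omega>0$. If $\Delta=0$, assume also that $\psi$ is linear near $0$. Then $\widehat m_\omega(x)$ has exact rate*
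$$R_n=(n\gamma^d)^{-1/2}+\gamma^s+|\Delta|\gamma^{1+\alpha}+h^2\max(h,\gamma)^{\alpha-1}+h^{1+3\alpha}.\tag{4}$$

**Remark 4.1.1.** The lower bound does not follow from the oracle case. When $\Delta<0$, the design biases of the two stages have opposite signs for slowly varying $p$, and they can be made to cancel. The proof shows that cancellation at all frequencies would force $L$ to be a compound Poisson law whose jumps follow a rescaled $K$. Such a law has an atom, so it cannot be a kernel.

### 4.2 Best Bandwidths

**Proposition 4.2.1.** *Let the assumptions of Proposition 4.1.1 hold.*

*a) If $\Delta\ne0$, the best rate over all admissible bandwidths is $n^{-(1+\alpha)/(d+2+2\alpha)}$, whatever $K$, $L$ and $\psi_1$ are.*

*b) If $\Delta=0$, the best rate for a given admissible $h$ is*
$$n^{-s/(2s+d)}+h^{2s/(s+1-\alpha)}+h^{1+3\alpha},$$
*reached at $\gamma=\max\{n^{-1/(2s+d)},h^{2/(s+1-\alpha)}\}$. The supremum of the $\nu$ for which some admissible bandwidths attain $n^{-\nu}$ is*
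$$\nu^*=\min\Big\{\frac{s}{2s+d},\ \frac{2s}{(s+1-\alpha)d},\ \frac{1+3\alpha}{d}\Big\}>\frac{1+\alpha}{d+2+2\alpha}.$$
*The rate $n^{-s/(2s+d)}$ can be attained if and only if*
$$(s-1-\alpha)d<4s\qquad\text{and}\qquad(s-1-3\alpha)d<2s(1+3\alpha).$$

**Remark 4.2.1.** For $s=2$ and $\alpha=0$, Stone's rate is attainable exactly when $d\le3$. Each of the three terms in $\nu^*$ can be the smallest, as these exponents for $s=2$ show.

| $(d,\alpha)$ | SLMS, or $\Delta\ne0$ | $\Delta=0$ | Stone's bound |
|---|---|---|---|
| $(1,0)$ | $1/3$ | $2/5$ | $2/5$ |
| $(20,1/2)$ | $3/46$ | $2/25$ | $1/12$ |
| $(5,0)$ | $1/7$ | $1/5$ | $2/9$ |

### 4.3 Data-driven Weight

The weight $A/\psi'(0)$ that gives $\Delta=0$ can be estimated without further tuning. With $L_i=L((x_i-x)/\gamma)$, put
$$\widehat\omega=\frac{\sum_iL_i\delta_i\,\psi'(y_i-\widehat m_0(x))}{\psi'(0)\sum_iL_i\delta_i}.$$

**Proposition 4.3.1.** *Assume **H1** to **H5** and that $\psi$ is linear near $0$. Then $\widehat m_{\widehat\omega}(x)$ attains the rate (4) with $\Delta=0$.*

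### 4.4 The Marginal Mean

Let $\psi_1(t)=t$ and $\widehat\theta=n^{-1}\sum_i[\delta_iy_i+(1-\delta_i)\widehat m_{\rm S}(x_i)]$. This is the estimator of $\theta=\int mf$ studied by Cheng (1994). Rates are defined as before.

**Proposition 4.4.1.** *Assume **H1** to **H3** and **H5**, with $s=2$ and $K$ bounded away from zero near the origin. Let $f$ be supported on the unit cube centered at $x$, and Lipschitz and positive on it. Then $\widehat\theta$ attains $n^{-1/2}+h^2+h^{1+3\alpha}$. If $f$ is uniform and $\alpha<1/3$, its exact rate is $n^{-1/2}+h^{1+3\alpha}$.*

**Remark 4.4.1.** With three uniform covariates, some admissible bandwidth attains $n^{-1/2}$ if and only if $\alpha>1/6$. The pointwise bias bound $h^{1+\alpha}$ would require $\alpha>1/2$.

## 5 Concluding Remarks

Over the classes considered, the usual bounded scores deprive the ILMS of a polynomial gain that least squares imputation enjoys. For scores linear near zero, the weight $\widehat\omega$ recovers the whole gain without any moment condition.

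The lower bounds concern the smoothers (3), not all estimators. They are worst-case statements, with least favorable response probabilities that depend on $n$, so they are compatible with gains in constants for a fixed smooth $p$. Estimated scales, nonsmooth or redescending scores, and data-driven bandwidths are not covered.

## A Appendix: Proofs

Take $x=0$ and write
$$g=pf,\quad f_0=f(0),\quad g_0=p_0f_0,\quad \rho=\max(h,\gamma),\quad k=nh^d,$$
$$g_u=g(u+h\,\cdot),\qquad L_\gamma=\gamma^{-d}L(\cdot/\gamma).$$
Bounds hold for large $n$, uniformly over $\mathcal P$. A term is *negligible* if it is $O(n^{-q})$ for every $q$. By **H5**, $e^{-ck}$ is negligible and the bandwidths exceed $n^{-1/d}$.

The estimators are translation equivariant unless some window in use has zero total weight. That event has negligible probability by (A.2) below, so we take $m(0)=0$.

Only the ball $|u|\le2\rho$ enters (3). On it, $g$ takes values in $I=[g_0/4,2f_0]$ and $|g(u)-g(v)|\le C|u-v|^\alpha$. Also $M=\sup_{|u|\le2\rho}|m(u)|\le C\rho$.

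We use three inequalities from Boucheron, Lugosi and Massart (2013):

- Bernstein's inequality for sums of independent variables with exponential moments.
- The Efron–Stein inequality: $\operatorname{Var}Y\le\sum_jE(Y-Y_j)^2$ whenever $Y_j$ does not depend on the $j$th of the independent observations.
- Harris' inequality: two events that are increasing in independent real variables are nonnegatively correlated.

**One window.** Let $\Pi$ be the set of measurable $\pi:\mathbb B\to[g_0/8,4f_0]$. A *$\pi$-sample* consists of $N$ independent records, where $n-5\le N\le n$. Each record is a pair $(v,\varepsilon)$ with subprobability law $h^d\pi(v)\,dv\,dF_0(\varepsilon)$, and is empty with the remaining probability. The complete cases within distance $h$ of $u$, with $v_j=(x_j-u)/h$, form a $g_u$-sample. Sums run over nonempty records, and $K_j=K(v_j)$.

Let $w$ be $1$ or a coordinate function, and let $\chi\in\{1,\psi_1,\psi_1'\}$. For each $\eta>0$, Bernstein's inequality gives
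$$P\Big(\Big|k^{-1}\sum K_jw(v_j)\chi(\varepsilon_j)-E\chi(\varepsilon)\int Kw\pi\Big|>\eta\Big)\le Ce^{-c_\eta k}.\tag{A.1}$$
Since $\psi_1''$ is bounded, there are $c_1,t_0>0$ such that, with probability at least $1-Ce^{-ck}$,
$$\frac1k\sum K_j\le C,\qquad \Big|\frac1k\sum K_j\psi_1(\varepsilon_j)\Big|\le\frac{c_1t_0}4,\qquad \inf_{\max|t_j|\le2t_0}\frac1k\sum K_j\psi_1'(\varepsilon_j+t_j)\ge c_1.\tag{A.2}$$
Call such a sample *regular*.

For a regular sample with responses $\varepsilon_j+m_j$, $|m_j|\le M$, the root of (2) is unique and lies in $[-t_0/2,t_0/2]$. Now add at most four records, with multiplicities in $[0,1]$, and let $Z$ be one plus the largest of their values $|\psi_1(\varepsilon)|$. The added terms are nonincreasing in $t$ and bounded by $CZ$ on $[-t_0,t_0]$. Hence, for a small $c_2>0$,
$$Z\le c_2k\ \Longrightarrow\ \text{the root stays in }(-t_0,t_0)\text{ and moves by at most }CZ/k.\tag{A.3}$$

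Let $T$ be the root for the responses $\varepsilon_j$. Put $W_j=K_j\psi_1'(\varepsilon_j-T)/\sum_lK_l\psi_1'(\varepsilon_l-T)$, with $0/0=0$. The vector $G=\psi'(T)\,(1,\sum W_jv_j)$ is bounded. For a $\pi$-sample of size $n-1$, write
$$\Phi_n(\pi)=EG=(S_n(\pi),B_n(\pi))\in\mathbb R\times\mathbb R^d .$$
We work with this exact expectation because $k$ may be barely larger than $\log n$, in which case replacing it by its limit would be too crude.

**Lemma A.1.** *a) For $1\le r\le4$, the $r$th derivative of $\Phi_n$ at $\pi\in\Pi$ in a bounded direction $\eta$ is*
$$\int_{\mathbb B^r}\phi_{n,r}(\pi;z_1,\dots,z_r)\prod_l\eta(z_l)\,dz,\qquad\text{with }|\phi_{n,r}|\le C .$$
*For $r\le3$, the derivative of $\phi_{n,r}(\pi;\cdot)$ in the direction $\eta$ is $\int\phi_{n,r+1}(\pi;\cdot,z)\eta(z)\,dz$.*

*b) Uniformly on $\Pi$, $\Phi_n(\pi)\to\Phi(\pi)=\psi'(0)\big(1,\int vK\pi/\int K\pi\big)$. The first derivatives converge uniformly over $I$-valued $\pi$ and $\|\eta\|_\infty\le1$. If $\psi$ is linear near $0$, then $S_n-\psi'(0)$ is negligible.*

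*c) $B_n(\pi(-\,\cdot))=-B_n(\pi)$. For constant $\pi$, $B_n(\pi)=0$ and the last $d$ coordinates of $\phi_{n,r}(\pi;z)$ are odd in $z=(z_1,\dots,z_r)$.*

PROOF. a) The law of one record is affine in $\pi$. Differentiating its $N$-fold product, $N=n-1$, gives both formulas with
$$\phi_{n,r}(\pi;z)=N(N-1)\cdots(N-r+1)\,h^{rd}\;E\sum_{J\subset\{1,\dots,r\}}(-1)^{r-|J|}G_J .\tag{A.4}$$
Here $G_J$ is computed from a $\pi$-sample of size $N-r$ together with the records $(z_l,\varepsilon_l')$, $l\in J$, whose errors are new and independent. This is the binomial analogue of the perturbation formula for Poisson processes (Last, 2014).

Suppose that the sample is regular and $Z\le c_2k$. For $\vartheta\in[0,1/k]^r$ put
$$F(t,\vartheta)=k^{-1}\sum K_j\psi_1(\varepsilon_j-t)+\sum_l\vartheta_lK(z_l)\psi_1(\varepsilon'_l-t).$$
On $|t|\le t_0$ we have $-\partial_tF\ge c_1$, and the partial derivatives of orders one to five are bounded by $CZ$. By (A.3) and the implicit function theorem, the root $T(\vartheta)$ has derivatives up to order four bounded by $CZ^C$.

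The same bound holds for the corresponding $G(\vartheta)$. Indeed, $\sum W_jv_j$ becomes a ratio with denominator $-\partial_tF$ and a numerator of the same form with bounded extra factors $v_j,z_l$. The alternating sum in (A.4) is the integral of $\partial_{\vartheta_1}\cdots\partial_{\vartheta_r}G$ over $[0,1/k]^r$, so its size is at most $CZ^Ck^{-r}$.

On the remaining event, of probability at most $Ce^{-ck}$, the sum is bounded. Thus $|\phi_{n,r}|\le CEZ^C+Ck^re^{-ck}\le C$.

b) On a regular sample for which all deviations in (A.1) are at most a small $\eta$, we have $|T|\le C\eta$ and $|G-\Phi(\pi)|\le C\eta$. This proves the first and last claims. For the derivatives, Taylor's formula and a) give, for small $t>0$,
$$|\partial(\Phi_n-\Phi)(\pi)[\eta]|\le 2t^{-1}\sup_\Pi|\Phi_n-\Phi|+Ct .$$

c) Since $K$ is even, reflecting all positions preserves $T$ and the $W_j$. $\square$

The next lemma contains the cubic cancellation. The bound by a cube of increments, and the resulting threshold $1/3$, are analogous to the commutator estimate of Constantin, E and Titi (1994) for the Euler equations.

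**Lemma A.2.** *Let $h\le\gamma$, let $g:\mathbb R^d\to I$ satisfy $|g(u)-g(v)|\le C|u-v|^\alpha$, and let $\chi$ be a fixed affine function. Let $V$ vanish outside $|u|\le\gamma$, with $\int|V|\le C$ and $\int|V(u+z)-V(u)|\,du\le C|z|/\gamma$. Then*
$$\int V(u)\chi(g(u))B_n(g_u)\,du=O(h^{3\alpha}+h\gamma^{\alpha-1}).$$

PROOF. Put $\zeta_v(u)=g(u+hv)-g(u)=O(h^\alpha)$. Expansion about the constant function $g(u)$ gives
$$\chi(g(u))B_n(g_u)=\int q_1(g(u);v)\zeta_v\,dv+\iint q_2(g(u);v,w)\zeta_v\zeta_w\,dv\,dw+O(h^{3\alpha}).$$
By Lemma A.1, $q_1(t;v)$ is odd in $v$ and $q_2(t;v,w)$ is odd in $(v,w)$. Both are bounded, with two bounded derivatives in $t$.

Let $P_v(t)=\int_{g(0)}^tq_1(t';v)\,dt'$. Then
$$q_1(g(u);v)\zeta_v=P_v(g(u+hv))-P_v(g(u))-\tfrac12\partial_tq_1(g(u);v)\zeta_v^2+O(h^{3\alpha}).$$
Since $P_v(g(u))=O(\gamma^\alpha)$ for $|u|\le2\gamma$, the difference of the $P_v$ contributes
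$$\int[V(u-hv)-V(u)]\,P_v(g(u))\,du=O(h\gamma^{\alpha-1}).$$

Only quadratic terms remain. Put $Q_{v,w}=(\zeta_v-\zeta_w)^2$, so that $2\zeta_v\zeta_w=Q_{v,0}+Q_{w,0}-Q_{v,w}$. All coefficients are odd, so each $Q_{v,w}$ may be replaced by $(Q_{v,w}-Q_{-v,-w})/2$.

Now $Q_{v,w}(u)=Q_{-v,-w}(u+z)$ with $z=h(v+w)$. Hence, for a bounded Lipschitz coefficient $q$,
$$\int V\,q(g)\,(Q_{v,w}-Q_{-v,-w})=\int\big[V(u-z)q(g(u-z))-V(u)q(g(u))\big]Q_{-v,-w}(u)\,du .$$
This is $O\big((h^\alpha+h/\gamma)h^{2\alpha}\big)$, and $h^{2\alpha}\le\gamma^\alpha$. $\square$

**The second stage.** Write the left side of (3), divided by $n\gamma^d$, as $U(t)=U_1(t)+\omega U_0(t)$, where $U_1$ collects the complete cases. Let $b=\nabla m(0)$ and $\beta_n=\sup_{\mathcal P}|EU(0)|$.

**Lemma A.3.** *Up to $O(M^2)$ and a negligible term,*
$$EU(0)=\int L_\gamma(u)\Big\{Ag(u)m(u)+\omega(f-g)(u)\,E\Big[\psi'(T)\sum W_jm(u+hv_j)\Big]\Big\}du,\tag{A.5}$$
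*where the inner expectation refers to a $g_u$-sample of size $n-1$. Moreover,*
$$EU(0)=\Delta\int L_\gamma\,g\;b\cdot u\,du+\omega h\int L_\gamma\,(f_0-g)\;b\cdot B_n(g_u)\,du+O(\rho^s+\epsilon_n\gamma\rho^\alpha),\tag{A.6}$$
*where $\epsilon_n\to0$, and $\epsilon_n=0$ if $\psi$ is linear near $0$.*

PROOF. For a complete case at $u$, $E\psi(\varepsilon+m(u))=Am(u)+O(M^2)$.

For an incomplete case at $u$, let $T(z)$, $0\le z\le1$, be the root for the responses $\varepsilon_j+z\,m(u+hv_j)$. On a regular sample, implicit differentiation gives $T'(0)=\sum W_jm(u+hv_j)$, $|T'|\le M$ and $|T''|\le CM^2$. Thus
$$\psi(\widehat m_{\rm S}(u))=\psi(T)+\psi'(T)\sum W_jm(u+hv_j)+O(M^2).$$
By symmetry, $E\psi(T)=0$. A root lies within the range of the responses, so on every sample
$$|\psi(T)|+|\psi(\widehat m_{\rm S}(u))|\le C+2\max_j|\psi(\varepsilon_j)|.\tag{A.7}$$
By the Cauchy–Schwarz inequality, irregular samples contribute a negligible amount. This proves (A.5).

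Replacing $m(u)$ by $b\cdot u$ and $f$ by $f_0$ costs $O(\rho^s)$. Up to a negligible term, the inner expectation becomes $S_n(g_u)\,b\cdot u+h\,b\cdot B_n(g_u)$. By Lemma A.1 b), for some $\epsilon_n\to0$,
$$S_n(g_u)=S_n(g_0)+O(\epsilon_n\rho^\alpha),\qquad S_n(g_0)=\psi'(0)+O(\epsilon_n).$$
Both errors are negligible if $\psi$ is linear near $0$. Finally, $\int L_\gamma u\,du=0$ and $\int L_\gamma g\,u\,du=O(\gamma^{1+\alpha})$, which gives (A.6). $\square$

**Lemma A.4.** *The exact rate of $\widehat m_\omega(0)$ is $(n\gamma^d)^{-1/2}+\beta_n$.*

PROOF. We first show that
$$\operatorname{Var}U(0)\le C/(n\gamma^d).\tag{A.8}$$
By (A.2), **H2**, **H5** and a union bound, the following hold outside an event of negligible probability:

- For all $i\ne j$ with $|x_i|\le\gamma$, the sample in the window at $x_i$, with $i$ and $j$ removed, is regular.
- For all $j$, $1+|\psi_1(\varepsilon_j)|\le c_2k$.
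- For all $j$, at most $Cn\min(h,\gamma)^d$ indices $i$ have $|x_i|\le\gamma$ and $|x_i-x_j|\le h$.

Let $U^{(j)}$ be $U(0)$ computed without observation $j$, with the same normalization. On this event, (A.3) and the identity $\min(h,\gamma)\rho=h\gamma$ give
$$|U(0)-U^{(j)}|\le C\,\frac{1+|\psi(\varepsilon_j)|}{n\gamma^d}\,1_{\{|x_j|\le\gamma\}}+C\,\frac{1+|\psi_1(\varepsilon_j)|}{n\rho^d}\,1_{\{|x_j|\le2\rho\}} .$$
The exceptional event is handled by (A.7), and the Efron–Stein inequality yields (A.8).

Apply (A.2) with $(\psi,L,\gamma)$ in place of $(\psi_1,K,h)$, and note that $U_0$ is nonincreasing. With probability tending to one, $-U'\ge c$ on a fixed neighborhood of $0$. Also $0\le-U'\le C$ everywhere, since at most $Cn\gamma^d$ cases enter (3). On this event,
$$|U(0)|\le C|\widehat m_\omega(0)|,\qquad\text{and}\qquad|\widehat m_\omega(0)|\le C|U(0)|\ \text{ if }|U(0)|\le c'.\tag{A.9}$$
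Since $\beta_n=O(\rho)$ by (A.6), the stated rate is attained.

Conversely, suppose that $r_n$ is attained. Take $m=0$ and $p=p_0$. Given all $(x_i,\delta_i)$, both $U_1(0)$ and $U_0(0)$ are odd functions of the errors, nondecreasing in each. By symmetry and Harris' inequality,
$$P\big(U(0)\ge(n\gamma^d)^{-1/2}\big)\ge\tfrac12P\big(U_1(0)\ge(n\gamma^d)^{-1/2}\big).$$
The right side has a positive limit, because $(n\gamma^d)^{1/2}U_1(0)$ tends in law to $N(0,g_0E\psi^2(\varepsilon)\int L^2)$. So (A.9) forces $(n\gamma^d)^{-1/2}=O(r_n)$.

By (A.8) and (A.9), both $U(0)$ and $U(0)-EU(0)$ are then $O_P(r_n)$ uniformly over $\mathcal P$. Hence $\beta_n=O(r_n)$. $\square$

**Test functions.** From now on $u_1$ and $v_1$ denote first coordinates. For an odd trigonometric polynomial $e$, a frequency $\xi>0$ and a scale $r\le\rho$, consider
$$m(u)=\Lambda u_1,\qquad g(u)=g_0\{1+\tau e(\xi u_1/r)\},\qquad\tau=ar^\alpha.\tag{A.10}$$
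The $\alpha$-Hölder seminorm of $g$ is $O(a)$. That of $1/f$ on the ball $|u|\le2\rho$ is $O(\rho^{1-\alpha})$. Define $p=g/f$ on this ball and extend it by projection onto the ball. For small fixed $a>0$ and large $n$, we have $(m,p)\in\mathcal P$.

Let $\widehat K(t)=\int K(v)\cos(tv_1)\,dv$, and define $\widehat L$ likewise. For $0\le t\le1$,
$$\widehat K(t),\ \widehat L(t)\ge\cos1,\qquad-\widehat K'(t),\ -\widehat L'(t)\ge ct.\tag{A.11}$$

PROOF OF PROPOSITION 3.2.1. Put $h=\gamma$. For the oracle version, $U(0)$ is a sum of independent terms, so (A.8) is immediate and the rest of Lemma A.4 is unchanged. Also
$$EU(0)=\int L_\gamma\{Ag+\omega\psi'(0)(f-g)\}\,m+O(M^2)=\Delta\int L_\gamma\,g\;b\cdot u\,du+O(\gamma^s).$$
Hence $\beta_n=O(\gamma^s+|\Delta|\gamma^{1+\alpha})$.

The choice $m=a|u|^s$, $p=p_0$ gives $\beta_n\ge c\gamma^s$. For (A.10) with $e=\sin$, $\xi=1$ and $r=\gamma$, the last integral equals $-\Lambda g_0a\gamma^{1+\alpha}\widehat L'(1)$. By (A.11), this gives the other lower bound. For $\omega=0$ we have $\Delta=A>0$, and it remains to minimize over $\gamma$. $\square$

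PROOF OF PROPOSITION 4.1.1. Put $\Gamma_n=|\Delta|\gamma^{1+\alpha}+h^2\rho^{\alpha-1}$. If $\Delta\neq0$ or $h\ge\gamma$, then $\Gamma_n\asymp\rho^{1+\alpha}$. By Lemma A.4, we must show that
$$\beta_n\asymp\gamma^s+\Gamma_n+h^{1+3\alpha}.$$

*Upper bound.* The first term of (A.6) is $O(|\Delta|\gamma^{1+\alpha})$. If $h\ge\gamma$, the second is $O(h^{1+\alpha})$, since $B_n$ is Lipschitz and vanishes at constants. If $h\le\gamma$, it is $O(h^{1+3\alpha}+h^2\gamma^{\alpha-1})$ by Lemma A.2, after extending $g$ from the ball $|u|\le2\rho$ by projection. The remainder is $O(\gamma^s+\Gamma_n)$.

*Lower bound, i) Curvature.* Take $m=a|u|^s$ and $p=p_0$. Both terms in (A.5) are nonnegative, so $\beta_n\ge c\gamma^s-C\rho^{2s}$. This gives $\rho^s=O(\beta_n)$ when $h\le\gamma$. When $h>\gamma$, we have $\rho^s=o(h^{1+\alpha})$. In all cases,
$$\rho^s\le C\beta_n+o(\Gamma_n).\tag{A.12}$$

*ii) One frequency.* Use (A.10) with $e=\sin$ and $r=\rho$. Constants may depend on $\xi$, which is fixed before $a$. We have $\|g_u-g(u)\|_\infty\le C\tau h/\rho$. By Lemma A.1, expansion about the constant $g(u)$ shows that the first coordinate of $B_n(g_u)$ is
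$$-\psi'(0)\,\tau\,\widehat K'(\xi h/\rho)\cos(\xi u_1/\rho)+\{o(1)+O(a)\}\,\tau h/\rho .$$
Substitution in (A.6) gives
$$EU(0)=-\Lambda f_0\tau\,\Theta_n(\xi)+\{o(1)+O(a)\}\,\tau h^2/\rho+O(\rho^s+\epsilon_n\gamma\rho^\alpha),$$
$$\Theta_n(\xi)=\Delta p_0\,\gamma\,\widehat L'(\xi\gamma/\rho)+\omega\psi'(0)(1-p_0)\,h\,\widehat K'(\xi h/\rho)\,\widehat L(\xi\gamma/\rho).$$

If $\Delta=0$, then $\epsilon_n=0$ and $|\Theta_n(1)|\ge ch^2/\rho$ by (A.11).

If $\Delta\ne0$, it suffices to argue along subsequences on which $(\gamma/\rho,h/\rho)\to(\kappa_1,\kappa_2)$, where $\max(\kappa_1,\kappa_2)=1$. Then
$$\frac{\Theta_n(\xi)}{\rho}\to\Delta p_0\Big\{\frac{d}{d\xi}\widehat L(\kappa_1\xi)-\lambda\,\widehat L(\kappa_1\xi)\frac{d}{d\xi}\widehat K(\kappa_2\xi)\Big\},\qquad\lambda=-\frac{\omega\psi'(0)(1-p_0)}{\Delta p_0}\ne0 .$$
If this limit vanished for all $\xi>0$, we would have
$$\widehat L(\kappa_1\xi)=\exp\{\lambda(\widehat K(\kappa_2\xi)-1)\}.$$
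Let $\xi\to\infty$ and use the Riemann–Lebesgue lemma. If $\kappa_1>0$, the left side tends to $0$ while the right side is at least $e^{-2|\lambda|}$. If $\kappa_1=0$, the left side equals $1$ while the right side tends to $e^{-\lambda}\ne1$. Hence $|\Theta_n(\xi)|\ge c\rho$ for some fixed $\xi$.

In both cases, a small enough $a$ gives $\Gamma_n=O(\beta_n+\rho^s)$. Together with (A.12),
$$\Gamma_n+\rho^s=O(\beta_n).\tag{A.13}$$

*iii) Two frequencies.* It remains to show that $h^{1+3\alpha}=O(\beta_n)$. By (A.13), we may assume $\Delta=0$ and $h\le\gamma$. Use (A.10) with $e(t)=\sin t+\sin2t$ and $r=h$.

Let $B_{n,1}$ be the first coordinate of $B_n$. The function $(f_0-g(u))B_{n,1}(g_u)$ is $O(\tau)$, depends only on $u_1$, and has period $2\pi h/\xi$. Its mean over a period is
$$J_n(\tau)=\frac{f_0}{2\pi}\int_0^{2\pi}\{1-p_0-p_0\tau e(t)\}\,B_{n,1}\big(v\mapsto g_0\{1+\tau e(t+\xi v_1)\}\big)\,dt .$$
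Averaging $L_\gamma$ over translations by at most one period changes it by $O(h/\gamma)$ in $L^1$, by **H3**. Therefore (A.6) gives
$$EU(0)=\omega\Lambda hJ_n(\tau)+O(h^{2+\alpha}/\gamma+\gamma^s),\tag{A.14}$$
and the remainder is $O(\beta_n)$ by (A.13).

Regard $J_n$ as a function on a fixed neighborhood of $0$. It is odd, by Lemma A.1 c) and the substitution $t\mapsto-t$. Also $J_n'(0)=0$, because $e$ has mean zero. Its fourth derivative is bounded uniformly in $n$, so
$$J_n(\tau)=j_n\tau^3+O(\tau^4).$$

For $i=1,2$, put $k_i=\widehat K(i\xi)$, $\ell_i=-\widehat K'(i\xi)$ and $w_i=(1-p_0)k_i+p_0$. By Lemma A.1 b), $J_n$ converges pointwise to
$$J(\tau)=\frac{f_0\psi'(0)}{2\pi}\int_0^{2\pi}\{1-p_0-p_0\tau e(t)\}\,\frac{\tau(\ell_1\cos t+\ell_2\cos2t)}{1+\tau(k_1\sin t+k_2\sin2t)}\,dt .$$
As the remainder $O(\tau^4)$ is uniform, $j_n$ tends to the cubic coefficient of $J$. That coefficient is $f_0\psi'(0)$ times the mean of
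$$(\ell_1\cos t+\ell_2\cos2t)(k_1\sin t+k_2\sin2t)(w_1\sin t+w_2\sin2t).$$
This mean equals $D(\xi)/4$, where
$$D(\xi)=\ell_1(k_1w_2+k_2w_1)-\ell_2k_1w_1 .$$

The function $D$ is entire, and we claim that it is not identically zero. Let $\mu(t)=\int K(v)e^{tv_1}dv$, and let $v^*>0$ be the right endpoint of the support of the first marginal of $K$. As $t\to\infty$, we have $\mu(t)\to\infty$ and $\mu'(t)/\mu(t)\to v^*$. At $\xi=\sqrt{-1}\,t$,
$$\frac{D(\xi)}{\sqrt{-1}\,k_1k_2w_1}=\frac{\mu'(t)}{\mu(t)}\Big(\frac{1-p_0+p_0/\mu(2t)}{1-p_0+p_0/\mu(t)}+1\Big)-\frac{\mu'(2t)}{\mu(2t)}\ \longrightarrow\ v^*>0 .$$

So we can fix a real $\xi>0$ with $D(\xi)\ne0$. For small $a$ and large $n$, $|J_n(ah^\alpha)|\ge ch^{3\alpha}$. Now (A.14) gives $h^{1+3\alpha}=O(\beta_n)$. $\square$

PROOF OF PROPOSITION 4.2.1. a) Here $R_n\asymp(n\gamma^d)^{-1/2}+\rho^{1+\alpha}$. Its order is smallest for $h\le\gamma=n^{-1/(d+2+2\alpha)}$.

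b) The lower bound follows from $\rho^s\le\gamma^s+h^2\rho^{\alpha-1}$ and the inequalities
$$(n\gamma^d)^{-1/2}+\gamma^s\ge n^{-s/(2s+d)},\qquad\rho^s+h^2\rho^{\alpha-1}\ge h^{2s/(s+1-\alpha)}.$$
The stated $\gamma$ is at least $h$, and substitution in (4) gives the matching upper bound.

Assumption **H5** forces $hn^{1/d}\to\infty$ and allows $h=(\log^2n/n)^{1/d}$. This gives $\nu^*$. It also shows that $n^{-s/(2s+d)}$ is attainable exactly when the first term of $\nu^*$ is strictly below the other two, which is the stated condition.

Finally, each term of $\nu^*$ exceeds $(1+\alpha)/(d+2+2\alpha)$. This follows from $s>1+\alpha$ and
$$2s-(1+\alpha)(s+1-\alpha)=(1-\alpha)(s-1-\alpha)>0.\qquad\square$$

PROOF OF PROPOSITION 4.3.1. Let $\omega^*=A/\psi'(0)$, $\sigma_n=(n\gamma^d)^{-1/2}$, and let $R_n$ be (4) with $\Delta=0$. For the cases entering $\widehat\omega$,
$$|\psi'(y_i-\widehat m_0(0))-\psi'(\varepsilon_i)|\le C(\gamma+|\widehat m_0(0)|).$$
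Proposition 3.2.1 and Chebyshev's inequality then give $\widehat\omega-\omega^*=O_P(\gamma+\sigma_n)$.

The preceding proofs show that $U_1(0)=O_P(\sigma_n+\gamma^{1+\alpha})$ and $U_1(0)+\omega^*U_0(0)=O_P(R_n)$. Hence $U_0(0)=O_P(R_n+\gamma^{1+\alpha})$, and
$$U_1(0)+\widehat\omega U_0(0)=O_P\big(R_n+(\gamma+\sigma_n)(R_n+\gamma^{1+\alpha})\big)=O_P(R_n).$$
Since $\widehat\omega\ge0$, the second inequality in (A.9) still applies. $\square$

PROOF OF PROPOSITION 4.4.1. Let $\mathbf C$ be the cube. Enlarge $I$, and $\Pi$ accordingly, to cover the values of $g$ on $\mathbf C$. Every window centered in $\mathbf C$ has $g_u$ bounded and $\int Kg_u\ge c$, which is all that (A.2) requires.

The estimator $\widehat\theta$ is $U(0)$ with $\psi(t)=t$, $\omega=1$ and $L_\gamma$ replaced by $1_{\mathbf C}$. Center the responses in the window at $u$ by $m(u)$. The proof of Lemma A.4, with $\gamma$ of order one and without (A.9), then shows that the exact rate is $n^{-1/2}+\sup_{\mathcal P}|E\widehat\theta-\theta|$.

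Up to a negligible term, $E\widehat m_{\rm S}(u)-m(u)=E\sum W_j\{m(u+hv_j)-m(u)\}$. This is $O(h)$ throughout $\mathbf C$. Outside a boundary layer of volume $O(h)$, it equals $h\nabla m(u)\cdot B_n(g_u)+O(h^2)$. Hence, for any $I$-valued $\alpha$-Hölder extension of $g$ beyond $\mathbf C$,
$$E\widehat\theta-\theta=h\int_{\mathbf C}(f-g)(u)\,\nabla m(u)\cdot B_n(g_u)\,du+O(h^2).$$
Apply Lemma A.2 with $\gamma=\sqrt d$ to $V=1_{\mathbf C}f\,\partial_jm$, $\chi=1$, and to $V=1_{\mathbf C}\,\partial_jm$, $\chi(t)=t$. The bias is $O(h^{1+3\alpha}+h^2)$.

For uniform $f$, use the pair from step iii) on the whole cube. The bias is then $\Lambda hJ_n(ah^\alpha)+O(h^2)$, which has exact order $h^{1+3\alpha}$ when $\alpha<1/3$. $\square$
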